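# An Order Barrier for Sliding-Window Least Squares under Sequential Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In Si Salem's model of sequential experimental design with data retention, the design controls variance and the training window controls the bias caused by drift. We determine how much of this bias the design can remove. Experiments range over the unit ball of $\mathbb R^d$, queries lie in a known $r$-dimensional subspace, and the parameter drifts with $k$ bounded derivatives over a horizon of order $n$. We study the worst-case excess error of unweighted least squares under schedules of continuous designs and windows fixed in advance. Let $m=\min\{k,2\lfloor d/r\rfloor-1\}$. For fixed $d$ and $k$, a retention period $\tau$ can deliver the drift-free error $O(1/\tau)$ if and only if $\tau=O(n^{2m/(2m+1)})$. The nonparametric rate $n^{-2k/(2k+1)}$ is attainable if and only if $k\le 2\lfloor d/r\rfloor-1$. Constant designs, and all schedules on a fixed finite pool, cannot improve on $n^{-2/3}$. Our optimal schedules encode time in covariates of very small amplitude and assume exact arithmetic.

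## 1 Introduction

A model trained on recent data faces two sources of error. Short windows leave too much noise, and long windows describe a parameter that has since moved. Sliding-window least squares is a standard compromise, for example in non-stationary bandits [2]. For Lipschitz drift, Demidovich and Richtárik [3] show that it is minimax up to conditioning factors. Si Salem [1] combines it with optimal experimental design, using one online algorithm to select experiments and another to select the window. This separation rests on the fact that, under a constant design, the bias does not depend on which design is used [1, Lemma 5].

When the drift is smooth, a window average is no longer optimal, because it lags behind the parameter. The usual remedy is to change the estimator. Local polynomial methods attain the classical nonparametric rates [4] and have been developed for time-varying parameters [5] and online forecasting [6]. Reducing bias through the design is also an old idea [7]. The closest instances are trend-free run orders [8, 9], which make estimates of fixed effects orthogonal to an additive polynomial trend within one experiment. In the retention model, every coefficient drifts, the target is the current value, and each observation must serve many overlapping windows. This raises the following question.

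*If the estimator remains ordinary least squares on a recent window, how much drift bias can the choice of experiments remove?*

We answer it exactly for schedules fixed in advance, experiments in a ball, and queries in a subspace. Put $q=\lfloor d/r\rfloor$. We construct schedules under which least squares behaves like a local polynomial estimator of degree $2q-2$ at every round. We also prove that no schedule gains a further order while keeping its variance within a constant factor of the drift-free optimum. We call this an order barrier, by analogy with Dahlquist's barrier for stable multistep methods [10]. To our knowledge, neither the construction nor the barrier was previously known.

Section 2 describes the model, Section 3 states the results, and Section 4 gives a small example. All proofs are in the Technical Appendix.

## 2 Problem Formulation

### 2.1 System Model

We use the model of [1], with horizon $2n$ and an integer retention period $1\le\tau\le n$.

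**Data Collection.** At round $s$, a budget of $M$ experiments is allocated according to a finitely supported probability measure $\pi_s$ on the Euclidean unit ball of $\mathbb R^d$. Designs are continuous, meaning that allocations may be fractional. Write
$$A_s=\sum_x\pi_{s,x}\,xx^\top .$$
By the spectral theorem, the feasible $A_s$ are exactly the positive semidefinite matrices of trace at most one, and $d$ support points suffice. Experiment $x$ returns $x\cdot\beta^\star_s$ plus independent $\mathcal N(0,\sigma^2)$ noise. We set $\sigma^2/M=1$, since any other fixed value changes only constants.

**Drift.** Fix an integer $k\ge1$. The class $\mathcal B_k$ consists of the sequences $\beta^\star_s=\beta(s/n)$, where $\beta\in C^k([0,2];\mathbb R^d)$ and $|\beta^{(j)}|\le1$ for $0\le j\le k$.

**Model Retraining.** At each round $t\in\{n+1,\dots,2n\}$, least squares is fitted to the data of the window $W_t=\{t-\tau_t,\dots,t\}$, where $0\le\tau_t\le\tau$. The matrix $V_t=\sum_{s\in W_t}A_s$ must be invertible.

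**Model Deployment.** Queries belong to the unit ball $\mathcal Z$ of a known subspace $\mathcal S$ of dimension $r\ge1$.

### 2.2 Policies and Performance Metric

A *schedule* specifies all designs and windows in advance. Define the vector weights
$$K_{t,z}(s)=A_sV_t^{-1}z\,\mathbf 1\{s\in W_t\}.$$
By the bias–variance decomposition [1, Proposition 1], the expected prediction error at query $z$ exceeds $\sigma^2$ by
$$z^\top V_t^{-1}z+\Big(\sum_sK_{t,z}(s)\cdot\beta^\star_s-z\cdot\beta^\star_t\Big)^2.\tag{1}$$
Let $R_t$ be the supremum of (1) over $z\in\mathcal Z$ and $\beta^\star\in\mathcal B_k$. The *risk* of the schedule is
$$R=\frac1n\sum_{t=n+1}^{2n}R_t .$$
Without drift, the best possible risk has order $1/\tau$.

Throughout, $q=\lfloor d/r\rfloor$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $k$ and may change between occurrences.

## 3 Theoretical Analysis

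### 3.1 Constant Designs and Fixed Pools

In two natural situations, additional smoothness does not improve the rate.

**Proposition 1.** *Let $k\ge1$. If the design is constant in time, then $R_t\ge cn^{-2/3}$ for every choice of windows. If the designs vary but are supported on a finite pool $\mathcal X$, then $R_t\ge c_{\mathcal X}n^{-2/3}$, where $c_{\mathcal X}>0$ depends only on $\mathcal X$.*

The proof is in Appendix B.1.

### 3.2 The Order Barrier

**Theorem 1.** *In the model of Section 2, let $m=\min\{k,2q-1\}$ and $1\le\tau\le n$.*

*(a) There is a schedule with retention period $\tau$ such that*
$$\max_tR_t\le C\left(\frac1\tau+\Big(\frac\tau n\Big)^{2m}\right).$$

*(b) If a schedule with retention period $\tau$ satisfies $R\le\Lambda/\tau$ for some $\Lambda\ge1$, then*
$$\tau\le C\Lambda^C\,n^{2m/(2m+1)}.$$

The proof is in Appendix E. For part (a), we use the directions that no query visits. Least squares is invariant under rescaling of these coordinates. They can therefore reshape its weights even when they are too small for their own drift to matter. For part (b), a dimension count gives a linear relation among the weights at $q$ rounds. Two polynomials of degree $2q-1$ show that this relation forces a bias.

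Part (b) concerns schedules whose risk is close to $1/\tau$. The next result shows that using much longer windows does not change the threshold for optimality.

**Corollary 1.** *Let $R^\star(n)$ be the infimum of $R$ over all schedules and all retention periods $\tau\le n$.*

*(a) If $k\le2q-1$, then $cn^{-2k/(2k+1)}\le R^\star(n)\le Cn^{-2k/(2k+1)}$.*

*(b) If $k\ge2q$, then $R^\star(n)\ge cn^{-2k/(2k+1)+\gamma}$ for some $\gamma=\gamma(d,k)>0$.*

The proof is in Appendix F. Thus the smallest dimension in which the classical rate is attained is exactly $r\lceil(k+1)/2\rceil$. For one query direction in the plane and $k=3$, scheduling improves the risk from $n^{-2/3}$ to $n^{-6/7}$.

Each of our schedules uses at most $2nd$ distinct experiments. Adding $2n$ disjoint orthonormal bases gives a finite pool that satisfies Assumptions 1–3 of [1], with unit norm bounds and $\omega=1/(2d)$. When $k,q\ge2$, those assumptions therefore allow a ratio polynomial in $n$ between the risks of the best constant design and the best schedule. This is consistent with the regret bound of [1], which is additive and charges for the movement of the comparator.

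## 4 An Illustrative Example

Take $d=2$, the query $z=(1,0)$, and a fixed window of length $\tau$. At round $s$, run only the experiment $\frac12(1,\varepsilon e^{-2s/\tau})$.

In the continuous-time limit, the weight given to the first coefficient at relative age $\theta\in[0,1]$ is a combination of $1$ and $e^{2\theta}$. The normal equations require $\int K=1$ and $\int e^{2\theta}K=0$, so
$$K(\theta)=\frac{e^2+1}{2}-e^{2\theta},\qquad\text{and hence}\qquad\int_0^1\theta K(\theta)\,d\theta=0 .$$
The lag disappears for every $\varepsilon>0$, while drift in the second coefficient contributes only $O(\varepsilon)$. This schedule has order two. Appendix D.1 reaches the optimal order three by also varying the window.

## 5 Conclusion

For schedules fixed in advance, with experiments in a ball and queries in a subspace, experimental design can raise the order of sliding-window least squares from one to exactly $2\lfloor d/r\rfloor-1$.

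The construction identifies what the model permits and is not a practical algorithm. Its constants are large, and its smallest covariates are exponentially small in $n/\tau$. Proposition 1 shows that some dependence of the pool on $n$ is unavoidable for finite pools. We have not determined the exact exponent in Corollary 1(b). Our lower bounds also do not cover policies that use feedback to tailor their schedule to one particular drift.

# Technical Appendix

## A Formal Definitions

For a scalar function $G$ on $[0,2n]$, write
$$\|G\|_*=\max_{0\le j\le k}n^j\sup|G^{(j)}|.$$

The schedules are first built in continuous time. We index the coordinates of $\mathbb R^q$ from zero and let $e_0$ be the first basis vector.

**Definition 1.** A *profile of order $\mu$ in $\mathbb R^q$* consists of a constant $C_0\ge1$ and, for each $\varepsilon\in(0,1]$, a measurable positive semidefinite matrix function $\mathsf A$ on $[0,\infty)$ with $\|\mathsf A\|\le C_0$. For every real $t\ge C_0$, there must exist $a\in[t-C_0,t)$, an invertible matrix $L$, a vector $u$, and a symmetric matrix function $\mathsf B$ on $[a,t]$ such that:

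- **(P1)** $\|\mathsf B\|\le C_0$ and $\|L^{-1}\mathsf AL^{-\top}-\mathsf B\|\le C_0\varepsilon$ on $[a,t]$, and $\int_a^t\mathsf B\succeq I/C_0$.
- **(P2)** $|u|\le C_0$, $\|L-e_0e_0^\top\|\le C_0\varepsilon$, and $L\big(\int_a^t\mathsf B\big)u=e_0$.
- **(P3)** $\int_a^t(e_0^\top\mathsf Bu)f=f(t)$ for every polynomial $f$ of degree less than $\mu$.

## B Technical Lemmas

**Lemma 1.** *Suppose that $R_t\le\rho$. For every $z\in\mathcal S$, every set $E$ of rounds, and every $G\in C^k$,*
$$\sum_{s\in E}|K_{t,z}(s)|\le\sqrt{\rho|E|}\,|z|,\tag{2}$$
$$z^\top V_tz\ge|z|^2/\rho,\tag{3}$$
$$\Big|\sum_sK_{t,z}(s)G(s)-zG(t)\Big|\le\sqrt\rho\,|z|\,\|G\|_*.\tag{4}$$

*Proof.* Since $A_s^2\preceq A_s$, we have $\sum_s|K_{t,z}(s)|^2\le z^\top V_t^{-1}z\le\rho|z|^2$. Cauchy–Schwarz gives (2). It also gives $|z|^4\le(z^\top V_tz)(z^\top V_t^{-1}z)$, and hence (3). For (4), apply (1) to $\beta^\star_s=\theta G(s)/\|G\|_*$ and maximize over unit vectors $\theta$. ∎

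The next lemma is the classical nonparametric lower bound in our notation.

**Lemma 2.** *Every schedule satisfies $R_t\ge cn^{-2k/(2k+1)}$.*

*Proof.* Let $H=n^{2k/(2k+1)}$. Take a rescaled smooth bump $G$ supported in $[t-H,t+H]$, with $G(t)=1$ and $|G|\le1$. Then $\|G\|_*\le C(n/H)^k=C\sqrt H$. For a unit query, (2) and (4) give $1\le C\sqrt{R_tH}$. ∎

**Lemma 3.** *If a profile of order $2q-1$ in $\mathbb R^q$ exists, then Theorem 1(a) holds.*

*Proof.* If $\tau$ is bounded by a constant, use $A_s=I/d$ and $\tau_t=0$. Otherwise put $w=\tau/C_0$ and $\varepsilon=1/w$.

First work in $\mathbb R^q$ with the query $e_0$, ignoring the trace constraint. Let $I_s=[(s-1)/w,s/w]$ and $A_s=w\int_{I_s}\mathsf A$. At round $t$, apply Definition 1 at time $t/w\ge C_0$, and let $W_t$ consist of the $s$ with $I_s\subset[a,t/w]$. This window has at most $\tau$ rounds. By (P1) and (P2),
$$V_t=wL\Big(\int\mathsf B+O(1/w)\Big)L^\top,\qquad V_t^{-1}e_0=w^{-1}L^{-\top}\big(u+O(1/w)\big).$$
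The vector $L^{-1}e_0=(\int\mathsf B)u$ is bounded, so the variance is $O(1/w)$. Moreover,
$$K_{t,e_0}(s)=L\Big(\int_{I_s}\mathsf Bu+O(w^{-2})\Big)=e_0\int_{I_s}e_0^\top\mathsf Bu+O(w^{-2}).$$
Let $\beta_0$ be the first coordinate of $\beta$. The bias equals
$$\int_a^{t/w}\big(e_0^\top\mathsf B(x)u\big)\,\beta_0(wx/n)\,dx-\beta_0(t/n)+O(1/w).$$
By (P3) and Taylor's theorem, this is $O((\tau/n)^m+1/\tau)$.

For general $r$, decompose $\mathbb R^d$ orthogonally into $r$ copies of $\mathbb R^q$ and a remainder, so that the $r$ copies of $e_0$ span $\mathcal S$. Use the above matrices on each copy and the identity on the remainder. Finally, multiply all matrices by one constant to make their traces at most one. This leaves the weights unchanged and multiplies the variance by a constant. ∎

### B.1 Proof of Proposition 1

Fix a unit query $z$. Under a constant design, the drift $\beta(x)=(x-1)z$ gives
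$$R_t\ge\frac1{\tau_t+1}+\Big(\frac{\tau_t}{2n}\Big)^2\ge cn^{-2/3}.$$

For a finite pool, we use a sign-pattern argument of the kind that underlies bounds on scaled projections [11]. Put $u=V_t^{-1}z$ and
$$N_x=\sum_{s\in W_t}\pi_{s,x},\qquad N_x'=\sum_{s\in W_t}(t-s+1)\pi_{s,x}.$$
Since $\pi_{s,x}\le1$, we have $N_x'\ge N_x^2/2$. Because $z=\sum_xN_x(x\cdot u)x$, some $y\in\mathcal X$ satisfies $N_y|y\cdot u|\ge1/|\mathcal X|$. Therefore
$$R_t\ge N_y(y\cdot u)^2\ge\frac1{|\mathcal X|^2N_y}.$$

The vectors $\operatorname{sgn}(x\cdot u)x$ with $x\cdot u\ne0$ lie in an open half-space. There are finitely many sign patterns, so their convex hull has distance at least some $\delta_{\mathcal X}>0$ from the origin. Hence
$$\Big|\sum_xN'_x(x\cdot u)x\Big|\ge\delta_{\mathcal X}N_y'|y\cdot u|\ge\frac{\delta_{\mathcal X}}{2|\mathcal X|^3R_t}.$$
By (4) with $G(s)=t-s+1$, the left side is at most $1+3n\sqrt{R_t}$. The claim follows. ∎

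## C The Barrier

**Lemma 4.** *Let $\mu=2q-1$, $\Lambda\ge1$, and let $\tau\in[1,n]$ be real. Suppose that at least $n/4$ rounds satisfy both $\tau_t\le\tau$ and $R_t\le\Lambda/\tau$. Then $\tau\le C\Lambda^Cn^{2\mu/(2\mu+1)}$.*

*Proof.* Call these rounds good. Set
$$h=(C_1\Lambda^{3q+1})^{-16q},\qquad D_0=h^{1/(8q)},\qquad\alpha=\frac1{4q},$$
where $C_1$ is a large constant. Until $C_1$ is fixed at the end, no other constant depends on it. We may assume $\tau>h^{-3}$, since otherwise the conclusion holds.

**Step 1: rounds with nearly equal windows.** Cover $(0,2n]$ by at most $3n/(h\tau)$ intervals of length $h\tau$. One of them contains the window starts of a set $S$ of at least $h\tau/12$ good rounds. The diameter of $S$ is at most $2\tau$.

Among closed intervals $I$ of length $D\tau\in[1,D_0\tau]$, choose one that maximizes $|S\cap I|D^{-\alpha}$. Some interval of length $D_0\tau$ contains at least $|S|D_0/3$ points of $S$. Since also $|S\cap I|\le2D\tau$, we get
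$$D^{1-\alpha}\ge hD_0/72 .$$
Using $q-1\le(1-\alpha)(q-3/4)$, we deduce
$$D\ge ch^{3/2},\qquad D^{q-1}\ge ch^{q-5/8}.\tag{5}$$

Let $N_0=(2q)^{4q}$. For large $C_1$, we have $D\tau/N_0\ge1$. By maximality, every interval of this length contains at most $|S\cap I|/(2q)$ points of $S$. Selecting greedily gives rounds $t_1<\dots<t_q$ in $S\cap I$ with gaps at least $D\tau/N_0$.

Let $a$ be the latest of their window starts. By (3) and $A_s\preceq I$, we have $|W_{t_1}|\ge\tau/\Lambda$. Hence
$$t_1-a\ge\tau/\Lambda-1-h\tau\ge\tau/(2\Lambda).$$

**Step 2: a linear relation.** Since $(q+1)r>d$, there are $z_1,\dots,z_q,\zeta\in\mathcal S$, not all zero, with
$$\sum_{i=1}^qV_{t_i}^{-1}z_i=\zeta .$$
Some $z_i$ is nonzero, so we may normalize to $\max_i|z_i|=|z_j|=1$.

The combined weight $\sum_iK_{t_i,z_i}(s)$ equals $A_s\zeta$ on $[a,t_1]$. The rest of its support lies in $[a-h\tau,a)$ and $(t_1,t_1+D\tau]$. By (2), its total absolute mass on these two sets is at most $q\sqrt{\Lambda h}$ and $q\sqrt{\Lambda D}$, respectively.

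**Step 3: two test polynomials.** Define
$$G_1(s)=\tau^{-\mu}(s-a)^{q-1}\prod_{i=1}^q(t_i-s),\qquad G_2(s)=\tau^{-\mu}(s-a)^{q}\prod_{i\ne j}(t_i-s).$$
Both are $O(h^{q-1})$ on the first end set, $O(D^{q-1})$ on the second, and $O(1)$ on $[a,t_1]$. Both satisfy $\|G\|_*\le C(n/\tau)^\mu$. Summing (4) over $i$ gives, for $G\in\{G_1,G_2\}$,
$$\Big|\sum_{s=a}^{t_1}G(s)A_s\zeta-\sum_iz_iG(t_i)\Big|\le C\Delta,\tag{6}$$
where
$$\Delta=\sqrt\Lambda\,\Big(\tau^{-1/2}(n/\tau)^\mu+h^{q-1/2}+D^{q-1/2}\Big).$$

The polynomial $G_1$ vanishes at every $t_i$ and is nonnegative on $[a,t_1]$. It is at least $(8\Lambda)^{-\mu}$ on
$$J=\Big[a+\frac\tau{8\Lambda},\ t_1-\frac\tau{8\Lambda}\Big].$$
At most $h\tau+\tau/(4\Lambda)+2\le\tau/(2\Lambda)$ rounds of $W_{t_1}$ lie outside $J$. Since $\zeta\in\mathcal S$, inequality (3) gives
$$\sum_{s\in J}\zeta^\top A_s\zeta\ge\frac{\tau|\zeta|^2}{2\Lambda}.$$
Taking the inner product with $\zeta$ in (6) for $G_1$ now yields $\tau|\zeta|\le C\Lambda^{2q}\Delta$.

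The polynomial $G_2$ vanishes at $t_i$ for $i\neq j$. Thus (6) gives
$$(2\Lambda)^{-q}(D/N_0)^{q-1}\le|G_2(t_j)|\le C\Delta+C\tau|\zeta|\le C\Lambda^{2q}\Delta .$$
Divide by $D^{q-1}$, and use (5) and $D\le D_0$, to obtain
$$1\le C\Lambda^{3q+1}\Big(\tau^{-1/2}(n/\tau)^\mu D^{1-q}+h^{1/8}+h^{1/(16q)}\Big).$$
Fix $C_1$ so large that the last two terms contribute at most $1/2$. Since $D^{1-q}\le Ch^{-q}$, we conclude that $\tau^{\mu+1/2}\le C\Lambda^Cn^\mu$. ∎

## D Construction of the Profiles

**Lemma 5.** *For every $q\ge1$, there is a profile of order $2q-1$ in $\mathbb R^q$.*

Time is real throughout this appendix. For $q=1$, take $\mathsf A=\mathsf B=L=u=1$ and $a=t-1$. We treat $q=2$ and $q\ge3$ separately.

### D.1 The Case $q=2$

Let $N$ be a large absolute constant and $U=\sqrt N$. The $O(\cdot)$ bounds in this subsection are uniform in $N$. We construct one cycle, which serves the times $t\in[1,N+1]$.

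**Step 1: windows and coefficients.** Let $a(t)=(1-t^{-1/4})/4$ on $[1,N]$, and continue it with slope $1/4$ on $[N,N+1]$. Then $0\le a<1/2$, and $\ell=t-a(t)$ lies in $[t/2,t]$.

Define continuous functions $\nu$ and $\chi$ by
$$\nu=t^{-1/4}\ \text{ on }[1,N],\qquad\nu'=\chi-\frac{4\nu}\ell\ \text{ on }[N,N+1],$$
$$\chi(1)=U,\qquad\chi'=-\frac{6\nu}{\ell^2}.$$
On $[1,N]$, we have $|\chi'|\le24t^{-9/4}$, so $\chi=U-O(1)$. On the last unit interval, as long as $U/2\le\chi\le U$, we have $0<\nu\le2U$ and $|\chi'|=O(U/N^2)$. For large $N$, these bounds therefore hold up to time $N+1$.

**Step 2: reproduction of quadratics.** For $t\in[1,N+1]$, set
$$b(t)=\nu'+\frac{4\nu}\ell-\chi,\qquad b(a(t))=-\chi-\frac{2\nu}{\ell a'},$$
with the right sides evaluated at $t$. In particular, $b=0$ on $(N,N+1]$. On the remaining interval $(a(N+1),1)$, let $b$ be the unique quadratic for which $\int_0^1(U+b)f=f(1)$ for all quadratics $f$.

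Every quadratic satisfies
$$f'(t)=\frac{4f(t)+2f(a)}\ell-\frac6{\ell^2}\int_a^tf .$$
It follows that
$$\int_{a(t)}^t\big(\chi(t)+b(s)\big)f(s)\,ds=\nu(t)f(t),\tag{7}$$
because the two sides agree at $t=1$ and have the same derivative.

We also need a size estimate. The quantity $2\nu/(\ell a')$ is $O(1)$ throughout, and $(a(N+1),1)$ has length at least $1/2$. Hence $U+b=O(1)$ on $[0,1]$. For $s\in[1,N]$, we have $\chi(N)+b(s)=O(s^{-5/4})$. Consequently,
$$\int_{a(N)}^N(\chi(N)+b)^2=O(1).\tag{8}$$

**Step 3: the normal equations.** Define
$$\Omega(t)=\chi(t)\nu(t)-\int_{a(t)}^t(\chi(t)+b)^2 .$$
Using (7) with $f=1$, we find
$$\Omega'=\chi\nu'-\Big(\nu'+\frac{4\nu}\ell\Big)^2+\Big(6+\frac4{a'}\Big)\frac{\nu^2}{\ell^2}.$$
For large $N$, this has the following consequences.

- On $[1,N]$, we have $\Omega'\le(280-U/8)t^{-5/4}<0$.
- On $[N,N+1]$, we have $\Omega'=-4\chi\nu/\ell+22\nu^2/\ell^2\in[-16,0)$.

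By (8), $\Omega(N)=N^{1/4}-O(1)$. Fix $N$ large enough that also $\Omega(N+1)>0$.

Set $\varrho(a(t))=-\Omega'(t)/a'(t)$. Let $\varrho$ be constant on $(a(N+1),1)$ with integral $\Omega(N+1)$, and zero on $[1,N+1]$. Then $\varrho\ge0$ and $\int_{a(t)}^t\varrho=\Omega(t)$. Put
$$\mathsf B=\begin{pmatrix}1&b\\b&b^2+\varrho\end{pmatrix},\qquad u=\frac1\nu\begin{pmatrix}\chi\\1\end{pmatrix}.$$
Equation (7) gives (P3). It also gives $(\int_a^t\mathsf B)u=e_0$, since
$$\int_a^tb(\chi+b)+\Omega=\int_a^t(\chi+b)^2-\chi\nu+\Omega=0 .$$
Every window contains $(a(N+1),1)$, where $\mathsf B$ is uniformly positive definite.

**Step 4: repetition.** For $j\ge0$, let $L_j=\operatorname{diag}(1,\varepsilon^{j+1})$ and
$$\mathsf A(jN+s)=L_j\mathsf B(s)L_j^\top\qquad(0\le s<N).$$
At times in $[jN+1,(j+1)N+1)$, use the translated cycle with $L=L_j$. The window may enter the first unit of the next cycle. There $L_j^{-1}\mathsf AL_j^{-\top}=e_0e_0^\top+O(\varepsilon)$, which matches $\mathsf B=e_0e_0^\top$ on $(N,N+1]$. Thus (P1)–(P3) hold. ∎

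### D.2 The Case $q\ge3$

Put $p=q-1\ge2$, and let $\mathcal P$ be the space of polynomials of degree at most $2p$. We write vectors as $(x_0,x_1,\tilde x)$ with $\tilde x\in\mathbb R^{p-1}$.

Coordinate $x_1$ will carry a periodic function. The coordinates $\tilde x$ will carry short blocks of data, each of which serves one short interval of later prediction times.

**Step 1: a periodic covariate and two families of windows.** For $a<t$, define
$$P(s)=(t-s)^{p+1}(s-a)^p,\qquad\tilde P(s)=(t-s)^p(s-a)^p .$$
We construct a smooth $1$-periodic function $b$, numbers $0<\delta\le\eta/4\le1/16$, and smooth maps
$$a_1,a_2:[\eta/2,1+2\eta]\to(0,\delta)$$
with disjoint ranges. For $a=a_i(t)$, they will satisfy
$$0<|a_i'(t)|\le\frac18,\qquad\int_a^tbP'=0,\qquad\int_a^tb\tilde P'\ne0 .\tag{9}$$

Write $\Theta_b(a,t)=-(t-a)^{-p-1}\int_a^tbP'$. For $b(s)=s^{p+3}$, integration by parts shows that $\Theta_b(0,t)$ is a positive multiple of $t^{2p+3}$. Modify this function on $[1-\epsilon,1]$, keeping it bounded by one, so that it extends smoothly with period one. As $\epsilon\to0$, the resulting change in $\Theta_b(0,\cdot)$ tends to zero in $C^1([1/2,1])$.

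After rescaling, we obtain a smooth periodic $b^0$ such that $H(t)=\Theta_{b^0}(0,t)$ satisfies
$$H>0\ \text{ and }\ H'>0\ \text{ on }(0,1],\qquad H(1)=1,\qquad H'(1)>2p+2 .$$
Choose $\eta\le1/4$ so that $0<H<2$ and $H'>0$ on $(0,1+2\eta]$.

Let $\phi$ be a smooth bump supported in $[0,1]$, with $\phi(1/2)=2$, $\phi'>0$ on $(0,1/2)$, and $\phi'<0$ on $(1/2,1)$. Let $\phi_\delta$ be the $1$-periodic extension of $\phi(s/\delta)$, and set
$$b=b^0+\frac{(-1)^p}{p!}\,\phi_\delta^{(p)} .$$
Repeated integration by parts gives
$$\Theta_b(a,t)=\Theta_{b^0}(a,t)-\phi_\delta(a)-\frac1{p!\,(t-a)^{p+1}}\int_a^t\phi_\delta P^{(p+1)} .$$
Note that $|P^{(p+1)}(t)|=(p+1)!\,(t-a)^p$. Uniformly for $a\in[0,\delta]$ and $t\in[\eta/2,1+2\eta]$, we therefore have
$$\Theta_b=H(t)-\phi_\delta(a)+O(\delta),\qquad\partial_a\Theta_b=-\phi_\delta'(a)+O(1),$$
$$|\partial_t\Theta_b-H'(t)|\le\frac{(p+1)\phi_\delta(t)}{t-a}+O(\delta).$$

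In this range, $\phi_\delta(t)$ is nonzero only for $t\in[1,1+\delta]$. Since $H'(1)>2p+2$, the derivative $\partial_t\Theta_b$ is positive and bounded for small $\delta$.

The values of $H$ lie in a compact subset of $(0,2)$. Hence $\Theta_b(\cdot,t)$ changes sign on each flank of the bump, within an interval where $|\partial_a\Theta_b|\ge c/\delta$. The implicit function theorem gives two smooth branches of zeros with $0<|a_i'|=O(\delta)$. At such a zero,
$$\partial_t\Theta_b=-(p+1)(t-a)^{-p-1}\int_a^tb\tilde P' .$$
This proves (9). We now fix $\delta$.

**Step 2: a differential equation for polynomials.** Fix a branch $a(t)$. For $f\in\mathcal P$, put
$$y(t)=f(t),\qquad v(t)=f(a(t)),\qquad X(t)=(X_0,X_1)=\Big(\int_{a(t)}^tf,\ \int_{a(t)}^tbf\Big).$$
Consider the $2p$ linear functionals
$$f^{(j)}(t),\quad f^{(j)}(a)\quad(0\le j\le p-2),\qquad X_0,\qquad X_1 .$$

All of them except $X_1$ vanish exactly when $f$ has an antiderivative with zeros of order $p$ at both $a$ and $t$. This means that $f\in\operatorname{span}(P',\tilde P')$. By (9), the common kernel of all $2p$ functionals is $\operatorname{span}(P')$. Since $\dim\mathcal P=2p+1$, they are linearly independent.

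The functional $f^{(p-1)}(t)$ also vanishes at $P'$. It is therefore a unique linear combination of these $2p$ functionals, with coefficients smooth in $t$. Because $a'\ne0$, each $f^{(j)}(a(t))$ is a combination of $v,\dots,v^{(j)}$ with smooth coefficients. Using the product rule, we can write the resulting identity as
$$y^{(p-1)}=\sum_{i=1}^{p-1}(\alpha_iy+\gamma_iv)^{(p-1-i)}+\kappa_0X_0+\kappa_1X_1 ,$$
where the coefficients are smooth and independent of $f$.

We pass to the standard observer form [12]. Set $Y_1=y$ and $Y_{i+1}=Y_i'-\alpha_iy-\gamma_iv$, so that $Y_p=\kappa_0X_0+\kappa_1X_1$. Also,
$$X'=(1,b(t))\,Y_1-a'(t)\,(1,b(a(t)))\,v .$$
With $Y=(Y_1,\dots,Y_{p-1})$, the column vector $Q=(X,Y)$ thus satisfies
$$Q'=F(t)Q+g(t)v,$$
where $F$ and $g$ are smooth and independent of $f$.

**Step 3: a prediction formula on short intervals.** Fix $t_0\in[\eta,1+\eta]$ and $\nu_0\in[\eta/8,4]$. Let the $(p-1)\times q$ matrix $\Psi=(\Psi_X,\Psi_Y)$ solve
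$$\Psi'=-\Psi F,\qquad\Psi(t_0)=(-\Gamma_0,I).$$
Here $\Gamma_0$ has first row $(\theta,1/\nu_0)$, with $\theta$ chosen below, and its other rows are zero. Then
$$(\Psi Q)'=\Psi g\,v .\tag{10}$$

While $\Psi_Y$ is invertible, put $\Gamma=-\Psi_Y^{-1}\Psi_X$, so that $Y=\Gamma X+\Psi_Y^{-1}\Psi Q$. The first row of this identity reads
$$f(t)=u_0X_0+u_1X_1+\tilde u\cdot\Psi Q ,\tag{11}$$
which defines $u(t)=(u_0,u_1,\tilde u)$.

In block notation $F_{XX}=0$, and so $\Gamma'=F_{YX}+F_{YY}\Gamma-\Gamma F_{XY}\Gamma$. At $t_0$, this gives
$$u_1'=\kappa_1\mathbf 1\{p=2\}+\alpha_1u_1-\big(\theta+b(t_0)u_1\big)u_1 .$$
Since $u_1(t_0)\ne0$, there is a unique $\theta$, smooth in $(t_0,\nu_0)$, for which $\nu=1/u_1$ satisfies $\nu'(t_0)=1$.

By compactness, one number $h\le\eta$, with $1/h$ an integer, has the following property for both branches and all $(t_0,\nu_0)$. On $[t_0,t_0+h]$, the matrix $\Psi_Y$ is invertible and
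$$\nu(t_0)=\nu_0,\qquad\nu>0,\qquad|\nu'-1|\le1/8 .\tag{12}$$

**Step 4: storing $\Psi Q$ in old data.** Partition $[\eta,1+\eta)$ into *epochs* of length $h$, and assign the branches $a_1$ and $a_2$ to them alternately.

The *block* of an epoch has two parts. Its *swept part* is the image of the closed epoch under its branch. Its *free part* is an adjacent interval of positive length on the right, contained in the image of the $h/3$-neighborhood of the epoch.

The blocks are pairwise disjoint, because the branches are strictly monotone with disjoint ranges and epochs on the same branch are at least $h$ apart. Translate the epochs, branches, and blocks by all nonnegative integers. For $t$ in an epoch, the window $[a(t),t]$ contains that epoch's free part. Every other block that the window meets lies farther right.

For each epoch, with start $t_0$ and parameter $\nu_0$, define a function $\psi$ with values in $\mathbb R^{p-1}$ and support in the block. On the swept part, set
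$$\psi(a(t))=-\Psi(t)g(t)/a'(t).$$
On the free part, take the vector polynomial of degree at most $2p$ for which
$$\int_{a(t_0)}^{t_0}\psi f=\Psi(t_0)Q(t_0)\qquad\text{for all }f\in\mathcal P .$$
It exists because the right side is linear in $f$ and the Gram matrix of $\mathcal P$ on the free part is invertible.

By (10), we have $\int_{a(t)}^t\psi f=\Psi(t)Q(t)$ throughout the epoch. Put $x(s)=(1,b(s),\psi(s))$ and $K_t(s)=x(s)\cdot u(t)$. Then (11) becomes
$$\int_{a(t)}^tK_tf=f(t)\qquad\text{for all }f\in\mathcal P .\tag{13}$$

**Step 5: the normal equations.** We now make $K_t$ a least-squares weight. For each epoch, set
$$\mathsf B=xx^\top+\begin{pmatrix}0&0&0\\0&\varrho&\omega^\top\\0&\omega&\mathbf 1_{\mathrm{block}}\,I\end{pmatrix}.$$
The vector function $\omega$ is supported in the epoch's block, and the scalar function $\varrho$ is common to all epochs. Clearly $e_0^\top\mathsf Bu=K_t$. For a large constant $U$, we arrange that
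$$\Big(\int_{a(t)}^t\mathsf B\Big)u(t)=(1,U,0).\tag{14}$$
All integrals below are over $[a(t),t]$. The first component of (14) is (13) with $f=1$.

The last $p-1$ components require
$$\int\omega=\Phi(t):=-\nu\Big(\int\psi K_t+\tilde u\int\mathbf 1_{\mathrm{block}}\Big).$$
The function $\Phi$ is smooth on the closed epoch. Set $\omega(a(t))=-\Phi'(t)/a'(t)$ on the swept part. On the free part, let $\omega$ be the constant that gives equality at $t_0$.

The remaining component requires
$$\int\varrho=U\nu(t)-E(t),\qquad E=\nu\Big(\int bK_t+\tilde u\cdot\Phi\Big).\tag{15}$$
The functions $u,\psi,\omega,E,E'$ depend continuously on $\nu_0$ and do not depend on $U$ or $\varrho$. Up to translation there are finitely many epochs, so all these functions are bounded by one constant $C_2$. Fix
$$U\ge\max\{8C_2/\eta,\ 2C_2^2+2\}.$$

We construct $\varrho$ forward in time, with values in $[U/2,3U/2]$. Start with $\varrho=U$ on $[0,\eta)$. Suppose that $\varrho$ has been defined up to the start $t_0$ of an epoch. The window at $t_0$ has length in $[\eta/2,2]$, so
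$$\int_{a(t_0)}^{t_0}\varrho\in[U\eta/4,\ 3U].$$
By the intermediate value theorem, some $\nu_0\in[\eta/8,4]$ satisfies (15) at $t_0$. Use this value for the epoch, and set
$$\varrho(t)=U\nu'(t)-E'(t)+a'(t)\,\varrho(a(t)).$$
The right side is already defined because $a(t)<t_0$. Integrating gives (15) throughout the epoch. By (9) and (12),
$$|\varrho(t)-U|\le U/8+C_2+3U/16\le U/2 ,$$
which closes the induction.

Since $\varrho\ge|\omega|^2+1$, each $\mathsf B$ is positive semidefinite everywhere and uniformly positive definite on its own block. Every window contains its epoch's free part, so $\int\mathsf B\succeq cI$.

**Step 6: separating the blocks.** Number the blocks $j=1,2,\dots$ from left to right, and let $\mathsf B_j$ be the matrix function of the corresponding epoch. Define
$$L_j(x_0,x_1,\tilde x)=\big(x_0,\ \varepsilon(x_1-Ux_0),\ \varepsilon^j\tilde x\big).$$
Set $\mathsf A=L_j\mathsf B_jL_j^\top$ on block $j$. Outside all blocks this expression does not depend on $j$, and we use it there as well.

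At times in the epoch of block $j$, take $L=L_j$ and $\mathsf B=\mathsf B_j$. Any other block in the window has index $i>j$, and
$$L_j^{-1}L_i=\operatorname{diag}(1,1,\varepsilon^{i-j}I).$$
On block $i$, the matrices $\mathsf B_i$ and $\mathsf B_j$ have the same upper-left $2\times2$ submatrix, and all other entries of $\mathsf B_j$ vanish. Hence $L_j^{-1}\mathsf AL_j^{-\top}=\mathsf B_j+O(\varepsilon)$ on the whole window, which gives (P1).

Since $L_j(1,U,0)=e_0$, equation (14) gives (P2). Equation (13) gives (P3) with order $2p+1=2q-1$. ∎

## E Proof of Theorem 1

Part (a) follows from Lemmas 3 and 5.

For part (b), suppose first that $k\le2q-1$. Then Lemma 2 gives $\tau\le C\Lambda n^{2k/(2k+1)}$. If instead $k>2q-1$, Markov's inequality shows that at least $n/2$ rounds satisfy $R_t\le2\Lambda/\tau$. Lemma 4, applied with $2\Lambda$, completes the proof. ∎

## F Proof of Corollary 1

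Part (a) follows from Lemma 2 and Theorem 1(a) with $\tau=\lfloor n^{2k/(2k+1)}\rfloor$.

For part (b), take any schedule and put $w=1/(2R)$. We must show that $w$ is smaller than $n^{2k/(2k+1)}$ by a fixed power of $n$. We may assume that $n$ is large and $w\ge\sqrt n$.

Let $H=n^{\gamma_0}$ for a small constant $0<\gamma_0<1/(2k+1)$. Lemma 2 gives $Hw\le n$. At least $n/2$ rounds satisfy $R_t\le1/w$, and we divide them according to window length.

**Short windows.** Suppose that at least $n/4$ of these rounds have $\tau_t\le Hw$. Lemma 4, with $\tau=Hw$ and $\Lambda=H$, gives
$$w\le Cn^{C\gamma_0}\,n^{2\mu/(2\mu+1)},\qquad\mu=2q-1<k .$$
For sufficiently small $\gamma_0$, this is the required bound.

**Long windows.** Otherwise, at least $n/4$ of these rounds have $\tau_t>Hw$. Let $D\in(0,1)$ be a small constant. Some interval of length $Dw$ contains at least $Dw/8$ such rounds. Among them, choose $t_0<\dots<t_q$ with gaps at least $Dw/(16q)$.

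Since $(q+1)r>d$, there are $z_i\in\mathcal S$ with
$$\sum_{i=0}^qV_{t_i}^{-1}z_i=0,\qquad\max_i|z_i|=|z_j|=1 .$$
The combined weight $\sum_iK_{t_i,z_i}$ vanishes on $[t_q-Hw,t_0]$, because this interval lies in every window. By (2), its absolute mass on $(t_0,t_q]$ is at most $(q+1)\sqrt D$.

Let $\varphi$ be a fixed smooth function supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Put
$$G(s)=\varphi\Big(\frac{s-t_q}{Hw}\Big)\prod_{i\ne j}\frac{s-t_i}w .$$
Then $|G|\le D^q$ on $[t_0,t_q]$ and $\|G\|_*\le CH^q(n/(Hw))^k$. Summing (4) over $i$ gives
$$\Big(\frac D{16q}\Big)^q\le|G(t_j)|\le(q+1)D^{q+1/2}+Cw^{-1/2}H^{q-k}(n/w)^k .$$
Choose $D$ so that the first term on the right is at most half of the left side. Since $k-q\ge1$, we obtain $w^{k+1/2}\le Cn^{k-\gamma_0}$, which is again the required bound. ∎
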